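# Exact extreme statistics of complex random states from circular Voronoi cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum intensity of a complex random state in dimension $N$ is its squared distance to the coordinate hyperplanes, and has the distribution $1-(1-ds)^{N-1}$ with $d=N$. We show that the squared distance to a complex projective hypersurface of degree $d$ has this distribution if and only if the Voronoi cells of its smooth points are invariant under phase rotations. Among nonsingular hypersurfaces, this selects the hyperplanes and the quadrics whose largest singular value is repeated. The criterion is met by every nonconstant homogeneous determinant $\det(M_0+A_1X_1B_1+A_2X_2B_2)$ in two matrix variables, and can fail with three. The same mechanism applies to centered complex Gaussian matrices with independent entries of positive variances $\alpha_i+\beta_j$. At every finite size, the maximum and the minimum of their row-standardized Rayleigh quotient are each distributed exactly as the corresponding extreme eigenvalue of a complex Wishart matrix.

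---

Extremes of correlated variables seldom have distributions that can be written down at finite size. Complex random states are an exception. Lakshminarayan, Tomsovic, Bohigas and Majumdar [1] gave the laws of their largest and smallest intensities in every dimension $N$, and compared them with eigenstates of the kicked rotor. The Gumbel limit of the maximum has since been proved for eigenvectors of Wigner matrices [2, 3]. For the minimum, the exact cumulative distribution is

$$F(s)=1-(1-ds)^{N-1},\qquad 0\le s\le 1/d, \tag{1}$$

with $d=N$. The same formula, with $d=n$ and $N=n^2$, governs the smallest Schmidt weight of a random state of two $n$-level systems [4, 5]. In both cases the variable is the squared distance to the zero set of a polynomial of degree $d$, either the product of the components or the determinant.

This letter asks what the two polynomials have in common, and which others obey Eq. (1). The closest earlier result is Gray's tube formula [6], which gives Eq. (1) for a nonsingular hypersurface, but only for sufficiently small $s$. For all $s$, the theory of condition numbers provides bounds [7, 8]. Glazyrin, Karasev and Polyanskii [9], following Ortega-Moreno [10], showed that some state always lies at squared distance at least $1/d$. To our knowledge, the hypersurfaces for which the whole law is exact have not been characterized.

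The answer is a symmetry: a point that is nearest to a vector must remain nearest when their difference is multiplied by a phase. This can be checked in models for which no joint eigenvalue density is available. We first prove the criterion and settle the nonsingular case, and then derive exact laws for maxima and minima in such models.

Let $N\ge2$, let $\psi$ be uniform on the unit sphere of $\mathbb C^N$, and let $d\mu=\pi^{-N}e^{-|z|^2}dz$. Write $\langle a,b\rangle=\sum a_j\bar b_j$ and $a\cdot b=\sum a_jb_j$. Matrices carry the Frobenius norm. Let $Z$ be a complex algebraic cone whose components have a common dimension between $1$ and $N-1$, and let $\delta(z)$ be the distance from $z$ to $Z$. Then $1-\delta(\psi)^2$ is the largest intensity of $\psi$ on a normalized state of $Z$. A Gaussian vector is $\psi$ times an independent radius, so

$$\int\delta^{2k}d\mu=N(N+1)\cdots(N+k-1)\,\mathbb E\,\delta(\psi)^{2k}.$$

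Comparing moments shows that Eq. (1) for $\delta(\psi)^2$ is equivalent to

$$\mu(\delta^2>s)=e^{-ds},\qquad s\ge0. \tag{2}$$

The Voronoi cell [11] of a smooth point $x\in Z$ consists of the normal vectors $\nu$ for which $x$ is a nearest point to $x+\nu$:

$$V_x=\{\nu\perp T_xZ:\ 2\,\mathrm{Re}\langle x'-x,\nu\rangle\le|x'-x|^2\ \text{ for all }x'\in Z\}. \tag{3}$$

It is closed and convex, contains $0$, and is orthogonal to $x$. Call $Z$ *circular* if, for almost every smooth $x$, $V_x$ is invariant under all rotations $\nu\mapsto e^{i\theta}\nu$. The union of the coordinate hyperplanes is circular, as is the union of the coordinate axes.

Almost every $z$ has a unique nearest point $x$, and this point is smooth. Indeed, $\delta$ is Lipschitz, and wherever $\delta^2$ is differentiable we have $\partial\delta^2/\partial\bar z=z-x$, which gives uniqueness. For smoothness we use Whitney's theorem [12]: the limits of positive multiples of $x'-x$, as $x'\to x$ in $Z$, form a complex algebraic cone of dimension $\dim Z$. The vector $z-x$ must be orthogonal to this cone. The vectors with a singular nearest point therefore form a semialgebraic set of real dimension at most $2(\dim Z-1)+2(N-\dim Z)<2N$.

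The area formula now gives, for integrable $G$,

$$\int G\,d\mu=\pi^{-N}\int_{Z}dx\int_{V_x}G(x+\nu)\,e^{-|x|^2-|\nu|^2}J(x,\nu)\,d\nu . \tag{4}$$

To find $J$, write $Z$ near $x$ as the graph of a holomorphic map from its tangent space to its normal space, and let $H_l$ be the Hessians of the components of this map. The differential of $(x,\nu)\mapsto x+\nu$ is the identity in the normal directions. In the tangent directions it is $y\mapsto y-C\bar y$, where $C=\sum_l\nu_l\bar H_l$. Hence $J=|\det(1-C\bar C)|$, which does not depend on the phase of $\nu$. For a circular cone, any integrand in Eq. (4) may thus be averaged over that phase. This rotation plays the role of the circle action in the Duistermaat–Heckman theorem [13], although it need not be continuous.

The criterion is as follows.

**(I)** *Let $Z=\{p=0\}$, where $p$ is homogeneous of degree $d\ge1$ and has no repeated factor. The following are equivalent: $Z$ is circular; $\delta(\psi)^2$ has the distribution (1); $\mathbb E\,\delta(\psi)^2=1/(dN)$. When they hold, $V_x$ is phase invariant at every smooth point.*

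Suppose first that $Z$ is circular, and let $h$ be smooth with compact support in $(0,\infty)$. On a complex line through $z\notin Z$, the polynomial $p$ has at most $d$ zeros, each at distance at least $\delta(z)$ from $z$. Thus $|\nabla p/p|\le d/\delta$. With Cauchy's estimates, this shows that the functions $G_j=h(\delta^2)\,\partial_jp/p$ are bounded and Lipschitz. Sum the identities $\int z_jG_j\,d\mu=\int(\partial G_j/\partial\bar z_j)\,d\mu$ and use Euler's relation to obtain

$$d\int h(\delta^2)\,d\mu=\int h'(\delta^2)\,\frac{(z-x)\cdot\nabla p(z)}{p(z)}\,d\mu . \tag{5}$$

If $V_x$ is phase invariant and $0\ne\nu\in V_x$, then $\delta(x+t\nu)=|t||\nu|$ for $|t|\le1$. The only zero of $p(x+t\nu)$ in this disc is therefore $t=0$. It is simple, because $\nu$ is a multiple of $\overline{\nabla p(x)}$. By the argument principle, the fraction in Eq. (5) averages to $1$ over the circle $z=x+e^{i\theta}\nu$.

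Consequently $d\int h(\delta^2)\,d\mu=\int h'(\delta^2)\,d\mu$. The law $\rho$ of $\delta^2$ thus solves $\rho'=-d\rho$ on $(0,\infty)$ in the sense of distributions. It has no atom at $0$, so Eq. (2) follows. In turn, Eq. (1) gives the stated mean.

It remains to recover the symmetry from the mean. We use a partial Bergman density, whose decay near a prescribed zero set is a known phenomenon [14, 15]. For a positive integer $k$, give polynomials the norm $\|f\|^2=(k/\pi)^N\int|f|^2e^{-k|z|^2}dz$. Choose a homogeneous orthonormal basis $f_i$ of the multiples of $p^k$, and put

$$Q_k(z)=e^{-k|z|^2}\sum_i|f_i(z)|^2=\sup_{p^k\mid f,\ \|f\|\le1}|f(z)|^2e^{-k|z|^2}. \tag{6}$$

We have $Q_k\le1$, since the same expression formed with all polynomials equals $1$. There are $\binom{j+N-1}{N-1}$ basis elements of degree $kd+j$. Rescaling each integral gives, for $s>0$,

$$\int Q_k\!\left(\frac z{\sqrt s}\right)d\mu=\left(\frac sk\right)^{N}\sum_{j\ge0}\binom{j+N-1}{N-1}\left(\frac k{k+s}\right)^{kd+j+N}=\left(1+\frac sk\right)^{-kd}. \tag{7}$$

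Take any $x\in Z$, a unit vector $e\perp x$, and $f$ as in the supremum in Eq. (6). The function

$$\varphi(t)=k^{-1}\ln|f(x+te)/t^k|^2-|x|^2-1$$

is subharmonic in the plane, or identically $-\infty$. At $z=x+te$,

$$|f(z)|^2e^{-k|z|^2}=e^{k[\varphi(t)-\chi(|t|)]},\qquad \chi(r)=r^2-1-\ln r^2 . \tag{8}$$

Here $\chi\ge0$, and its only zero is a double one at $r=1$. Since $Q_k\le1$, we have $\varphi(t)\le\chi(|t|)$, and the maximum principle gives $\varphi\le0$ in the unit disc. Choosing $x$ nearest to $z$, so that $z-x\perp x$, yields

$$Q_k(z)\le e^{-k\chi(\delta(z))}\qquad\text{when }\delta(z)<1 . \tag{9}$$

Letting $k\to\infty$ in Eq. (7) now gives $e^{-ds}\le\mu(\delta^2\ge s)$. If the mean has the stated value, both sides have integral $1/d$ over $s>0$. By left continuity they agree everywhere. At $s=1$ this implies

$$\int_{\delta\ge1}(1-Q_k)\,d\mu\longrightarrow0 . \tag{10}$$

Suppose that the cell of some smooth point $x$ is not phase invariant. Because the cell is closed and convex, we may rescale $x$ so that the following holds for some unit normal $e$, some $r_0>1$ and some $|t_0|=1$:

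$$\delta(x+re)=r\quad(0\le r\le r_0),\qquad \delta(x+t_0e)<1 .$$

Consider pairs $(x',e')$ close to $(x,e)$, with $x'\in\mathbb Cx$ and $e'$ a unit vector orthogonal to $x$. On a fixed arc of the unit circle around $t_0$, $\delta(x'+te')$ stays below a constant smaller than $1$. By Eqs. (8) and (9), the function $\varphi$ of such a pair is at most a fixed negative number on that arc. It is nonpositive on the rest of the circle. Poisson's inequality gives $\varphi\le-c$ on $|t|=1/2$, where $c>0$ is independent of $k$, $f$ and the pair.

Now compare $\varphi$ with an affine function of $\ln|t|$ on the annulus $1/2\le|t|\le\exp(2\epsilon)$. This gives

$$\varphi(t)\le\chi\big(\exp(2\epsilon)\big)-\frac{c\,\epsilon}{2\epsilon+\ln2},\qquad 1\le|t|\le\exp\epsilon. \tag{11}$$

The first term is $O(\epsilon^2)$, so the right side is negative for a small fixed $\epsilon$. Take $1<r<\min(r_0,\exp\epsilon)$. Every point near $x+re$ has the form $x'+r'e'$ with $1<r'<\exp\epsilon$. Hence $Q_k\to0$ on a neighborhood of a point at which $\delta>1$. This contradicts Eq. (10) and completes the proof of (I).

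The criterion can be worked out completely for quadrics and for nonsingular hypersurfaces. By Takagi's factorization, a unitary change of basis brings a quadratic form without a repeated factor to the form $p=\sum\sigma_jz_j^2$, with singular values $\sigma_1\ge\sigma_2\ge\cdots\ge0$ and $\sigma_2>0$.

**(II)** *Such a quadric obeys Eq. (1) if and only if $\sigma_1=\sigma_2$. A hypersurface of degree $d\ge3$ that obeys Eq. (1) has a singular point other than the origin.*

Let $\sigma_1=\sigma_2=1$. The normals at a smooth point $x$ have components $\nu_j=\lambda\sigma_j\bar x_j$. If $x+y\in Z$, then $2\sum\sigma_jx_jy_j=-p(y)$, so

$$|y|^2-2\,\mathrm{Re}\langle y,\nu\rangle=|y|^2+\mathrm{Re}\,[\bar\lambda\,p(y)] . \tag{12}$$

This is nonnegative when $|\lambda|\le1$.

Suppose instead that $|\lambda|>1$, and assume $\mathrm{Im}(x_1\bar x_2)\ne0$. Multiplying $x$ and $\nu$ by a common phase makes $\lambda<-1$. Let $e$ be a real unit vector, supported on the first two coordinates and orthogonal to $\mathrm{Im}\,x$. Then $e\cdot x$ is real and nonzero. For $y=-2(e\cdot x)e$ we have $x+y\in Z$ and $p(y)=|y|^2$, so Eq. (12) is negative. Thus $V_x$ is exactly the disc $|\lambda|\le1$.

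The excluded points satisfy $|x_1+ix_2|=|x_1-ix_2|$. This real-analytic equation does not hold identically on any component of $Z$, since $x_1\pm ix_2$ can be rescaled by reciprocal factors and no component lies in $\{x_1=x_2=0\}$. The excluded points therefore form a null set, and $Z$ is circular.

The remaining assertions come from the equality case of the maximization argument in Refs. [9, 10]. Assume Eq. (1) with $d\ge2$, and let $z_*$ maximize $|p(z)|^2e^{-|z|^2}$. Then $|z_*|^2=d$, so Eq. (1) and continuity force $\delta(z_*)\le1$. Write $z_*=x+re$, with $x$ a nearest point, $|e|=1$ and $0<r\le1$. Set $p(x+te)=tq(t)$. Maximality gives

$$|q(t)|^2\le|q(r)|^2\exp[\chi(|t|)-\chi(r)]. \tag{13}$$

The maximum principle in the unit disc forces $r=1$. The function $\ln\max_{|t|=\exp\tau}|q(t)/q(1)|^2$ is convex and nondecreasing in $\tau$. It vanishes at $\tau=0$ and is at most $\chi(\exp\tau)=O(\tau^2)$. It therefore vanishes for all $\tau\le0$, and $q$ is constant.

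The entire circle $x+te$, $|t|=1$, thus consists of maximizers. It spans two complex dimensions, because $|x|^2=d-1>0$. This is impossible for a quadric with $\sigma_1>\sigma_2$, whose maximizers lie on the first coordinate axis. Moreover, every maximizer satisfies $\nabla p=p\,\bar z$. Hence $\nabla p(x+te)=q(1)(t\bar x+\bar e)$ on the unit circle, and so for all $t$. If $d\ge3$, the coefficient of $t^{d-1}$ gives $\nabla p(e)=0$. This proves (II).

In any codimension, circularity keeps the extreme statistics fixed under nonunitary deformations.

**(III)** *Let $g_\epsilon$, $0\le\epsilon\le1$, be a continuously differentiable path of invertible matrices such that every cone $g_\epsilon Z$ is circular. Under $\mu$, the joint law of $|z|$ and the distance $\delta_\epsilon(z)$ to $g_\epsilon Z$ is independent of $\epsilon$.*

To see this, note that $\delta_\epsilon(z)^2=\min_{y\in Z}|z-g_\epsilon y|^2$ is Lipschitz in $\epsilon$, with constant $O(|z|^2)$. Wherever its derivative exists, it equals

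$$-2\,\mathrm{Re}\,\langle\dot g_\epsilon g_\epsilon^{-1}x,\ z-x\rangle, \tag{14}$$

with $x$ a nearest point. This averages to zero over the phase of $z-x$, while $|z|$ and $\delta_\epsilon$ stay fixed. By Eq. (4) and Fubini's theorem, $\int h(|z|^2,\delta_\epsilon^2)\,d\mu$ is constant for every smooth compactly supported $h$, which proves (III).

We now apply these facts to matrices. Let $z$ be an $m\times n$ matrix, $m\ge n\ge2$, and put

$$R(w)=\sum_{i=1}^m\frac{\big|\sum_j\sqrt{v_{ij}}\,z_{ij}w_j\big|^2}{\sum_jv_{ij}|w_j|^2},\qquad 0\ne w\in\mathbb C^n . \tag{15}$$

For standard Gaussian $z$, the matrix $Y_{ij}=\sqrt{v_{ij}}\,z_{ij}$ has independent entries of variances $v_{ij}$. Then $R(w)$ is the sum of the intensities of $Yw$, each divided by its mean. If $v$ is constant, $R$ is the Rayleigh quotient of the Wishart matrix $z^\dagger z$. In general it is a sum of $m$ quotients with different denominators.

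**(IV)** *Let $v_{ij}=\alpha_i+\beta_j>0$, with $\alpha_i,\beta_j\ge0$. For standard complex Gaussian $z$, $\max R$ has the law of the largest eigenvalue of $z^\dagger z$, and $\min R$ has the law of the smallest. For a normalized random state $z$, they have the laws of the largest and the smallest Schmidt weight, respectively.*

Let $Z_+$ be the cone of matrices $(\sqrt{v_{ij}}\,u_iw_j)$. Let $Z_-$ be the cone of those $z$ for which $Y$ has a nonzero kernel. The Cauchy–Schwarz inequality in $u$ gives $\max R=|z|^2-\mathrm{dist}(z,Z_+)^2$. Also, $R(w)$ is the squared distance from $z$ to the subspace $\{Yw=0\}$, so $\min R=\mathrm{dist}(z,Z_-)^2$. Both cones are images of the usual irreducible determinantal cones under invertible diagonal maps. The path $1-\epsilon+\epsilon v_{ij}$ joins $v$ to the constant profile within the allowed class. By (III), it suffices to prove that $Z_+$ and $Z_-$ are circular.

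For the maximum, take $0\ne x\in Z_+$, $\nu\in V_x$ and any $x'\in Z_+$. Choose two-dimensional subspaces $U$ and $W$ that contain the factors $u$ and $w$ of both $x$ and $x'$. Let $E$ be the four-dimensional space of matrices $(\sqrt{v_{ij}}\,T_{ij})$ with $T\in U\otimes W$. The squared norm of such a matrix is

$$\langle(\alpha\otimes1+1\otimes\beta)\,T,\,T\rangle, \tag{16}$$

where $\alpha$ and $\beta$ are regarded as diagonal matrices. Diagonalize their compressions to $U$ and $W$ in orthonormal bases. The four products of basis vectors are then orthogonal for the form (16). In the resulting orthonormal coordinates on $E$, the set $Z_+\cap E$ is a quadric $y_{11}y_{22}=c\,y_{12}y_{21}$ with $c>0$.

The singular values of this quadric come in equal pairs. By (I) and (II), its cell at $x$ is phase invariant. The orthogonal projection of $\nu$ onto $E$ lies in that cell, and the inequality in Eq. (3) for $x'$ involves only this projection. The inequality therefore holds for $e^{i\theta}\nu$. Since $x'$ was arbitrary, $Z_+$ is circular.

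The minimum is best treated in greater generality. Let $X=(X_1,X_2)$ be a pair of rectangular matrices, and set

$$M(X)=M_0+A_1X_1B_1+A_2X_2B_2 , \tag{17}$$

where the other matrices are fixed and of compatible sizes. Let $Z$ be the set on which $M$ has a nonzero kernel. Take $x\in Z$ and vectors with $u^\dagger M(x)=0$ and $M(x)w=0$. Put $a_j=A_j^\dagger u$, $b_j=B_jw$ and $\nu=(a_1b_1^\dagger,a_2b_2^\dagger)$. We claim that

$$\delta(x+\nu)<|\nu|\quad\Longrightarrow\quad\delta(x+t\nu)<|\nu|\ \text{ for all }|t|=1. \tag{18}$$

Choose $x'\in Z$ with $|x+\nu-x'|<|\nu|$, and $w'\ne0$ with $M(x')w'=0$. Put $b_j'=B_jw'$ and $c_j=(x_j-x_j')b_j'$. Then

$$M(x)w'=A_1c_1+A_2c_2,\qquad\text{and hence}\qquad a_1^\dagger c_1=-a_2^\dagger c_2. \tag{19}$$

The strict inequality allows us to choose numbers $\tau_j>|x_j+\nu_j-x_j'|$ with $\tau_1^2+\tau_2^2=|\nu|^2$ and $\tau_1\ne|\nu_1|$. The differences $D_j=|\nu_j|^2-\tau_j^2$ satisfy $D_1=-D_2\ne0$. Thus $\omega=a_j^\dagger c_j/D_j$ is the same for $j=1$ and $j=2$. This is the step that needs the number of blocks to be two.

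For $|t|=1$ define

$$\kappa=(1-\bar t)\,\omega,\qquad w_t=w'+\kappa w,\qquad f_j=B_jw_t,\qquad g_j=t\nu_jf_j+c_j .$$

Expanding the squares, with $|\nu_j|=|a_j||b_j|$, gives

$$\begin{aligned}|g_j|^2-\tau_j^2|f_j|^2={}&|\nu_jb_j'|^2+|c_j|^2-\tau_j^2|b_j'|^2\\&+D_j\Big\{2\,\mathrm{Re}\big[(\kappa+\bar t\omega)\langle b_j,b_j'\rangle\big]+|b_j|^2\big(|\kappa+\bar t\omega|^2-|\omega|^2\big)\Big\}.\end{aligned} \tag{20}$$

Since $\kappa+\bar t\omega=\omega$, this is independent of $t$. At $t=1$ we have $f_j=b_j'$ and $g_j=(x_j+\nu_j-x_j')b_j'$.

If $b_j'\ne0$, Eq. (20) is therefore negative for every $t$. Then $f_j\ne0$, and $\Delta_j=g_jf_j^\dagger/|f_j|^2$ has norm less than $\tau_j$. If $b_j'=0$, then $c_j$, $\omega$, $f_j$ and $g_j$ all vanish, $w_t=w'$, and we set $\Delta_j=0$. In either case $w_t\ne0$, $\Delta_jf_j=g_j$ and $|\Delta_j|<\tau_j$. By Eq. (19),

$$M(x+t\nu-\Delta)\,w_t=\sum_jA_j\,(c_j+t\nu_jf_j-g_j)=0 .$$

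As $|\Delta|<|\nu|$, this proves Eq. (18). The vector $t\nu$ has the same form as $\nu$, so the implication can be reversed. A normal of this form thus lies in $V_x$ exactly when all its phase multiples do.

To finish (IV), take $M(X)=\sqrt\alpha\,X_1+X_2\sqrt\beta$. The variables $z_{ij}=M_{ij}/\sqrt{v_{ij}}$ are part of an orthonormal coordinate system for $X$, so $Z$ is the orthogonal product of $Z_-$ with a linear space. Almost every $x\in Z$ has $\operatorname{rank}M(x)=n-1$, with kernel spanned by some $w$. The tangent space there consists of those $y$ with $u^\dagger M(y)w=0$ for every left null vector $u$ of $M(x)$. Since $u^\dagger M(y)w=\langle y,\nu\rangle$, every normal has the form covered by Eq. (18). Hence $Z_-$ is circular, and (IV) is proved.

In particular, for a square Gaussian matrix $\min R$ is exponential with mean $1/n$. As $m,n\to\infty$ in a fixed ratio, $\max R$ has the Tracy–Widom limit of the Wishart ensemble [16], with the same centering and scale, however $\alpha$ and $\beta$ vary with the size. This differs from the solvable model of Borodin and Péché [17], which concerns ordinary singular values for the variances $1/(\alpha_i+\beta_j)$, and whose laws depend on the parameters.

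Equation (18) also supplies a large class of hypersurfaces that obey the law of the minimum intensity.

**(V)** *Suppose that $M(X)$ in Eq.* (17) *is square, and that $p=\det M$ is a nonzero homogeneous polynomial of degree $d\ge1$. Then the squared distance to $\{p=0\}$ obeys Eqs. (1) and (2), where $N$ is the number of entries of $X$.*

Each entry of $X$ enters $M$ through a matrix of rank at most one. Hence $p$ is affine in each entry and has no repeated factor. Where $p=0$ and $\nabla p\ne0$, the adjugate of $M$ is a rank-one matrix $wu^\dagger$. Jacobi's formula then shows that the normals are the multiples of $(a_1b_1^\dagger,a_2b_2^\dagger)$. Now Eq. (18) and (I) apply.

For example, take an $n\times n$ complex Gaussian matrix with an $a\times b$ block of zeros, where $a+b\le n$. The rows that miss the block form $X_1$, and the free entries of the other rows form $X_2$. The smallest squared perturbation that preserves the zeros and makes the matrix singular is exponential with mean $1/n$, just as in Edelman's theorem [4] for a full matrix.

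Products are covered as well. Let $X_1$ have $m$ rows, let $X_2$ have $m$ columns, and let $T$ be any fixed matrix of compatible size and of rank at least $m$. Then

$$\det(-X_1TX_2)=\det\begin{pmatrix}1&TX_2\\X_1&0\end{pmatrix}, \tag{21}$$

so the squared distance from a Gaussian pair to the zeros of this determinant is exponential with mean $1/(2m)$, whatever $T$ is. For $m=1$ it is the least cost of making a transition amplitude between two random vectors vanish.

If $T$ is the identity of size $m+1$, the determinant vanishes exactly when $\ker X_1$ and $\ker X_2^\dagger$ contain a pair of orthogonal unit vectors. So for two independent standard complex Gaussian $m\times(m+1)$ matrices $G_1$ and $G_2$,

$$\mathrm{Prob}\Big(\min_{w,w'\ \text{orthonormal}}\big(|G_1w|^2+|G_2w'|^2\big)>s\Big)=e^{-2ms}. \tag{22}$$

The restriction to two blocks in (V) cannot be dropped. With three scalar blocks one obtains

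$$\det\begin{pmatrix}z_1+z_3&z_3\\z_3&z_2+z_3\end{pmatrix}=z_1z_2+z_2z_3+z_3z_1 .$$

This quadric has singular values $1,\tfrac12,\tfrac12$, and by (II) it violates Eq. (1).

In summary, a hypersurface obeys the exact law of the minimum intensity precisely when its Voronoi cells are phase invariant. This symmetry holds for homogeneous two-block determinants, and it carries both extreme Wishart laws over to the quotient (15) with variances $\alpha_i+\beta_j$. We have not obtained an explicit list of all circular hypersurfaces of degree three or more, nor the joint law of the two extremes in (IV).

---

[1] A. Lakshminarayan, S. Tomsovic, O. Bohigas and S. N. Majumdar, Phys. Rev. Lett. **100**, 044103 (2008); arXiv:0708.0176.

[2] M. Osman, arXiv:2609.11630.

[3] L. Benigni and P. Lopatto, arXiv:2606.06419.

[4] A. Edelman, SIAM J. Matrix Anal. Appl. **9**, 543 (1988); Math. Comp. **58**, 185 (1992).

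[5] S. N. Majumdar, O. Bohigas and A. Lakshminarayan, J. Stat. Phys. **131**, 33 (2008).

[6] A. Gray, Trans. Amer. Math. Soc. **291**, 437 (1985).

[7] J. Demmel, Math. Comp. **50**, 449 (1988).

[8] P. Bürgisser, F. Cucker and M. Lotz, J. Math. Pures Appl. **86**, 293 (2006).

[9] A. Glazyrin, R. Karasev and A. Polyanskii, Int. Math. Res. Not. **2023**, 11684 (2023).

[10] O. Ortega-Moreno, arXiv:2111.03961.

[11] D. Cifuentes, K. Ranestad, B. Sturmfels and M. Weinstein, J. Symbolic Comput. **109**, 351 (2022).

[12] H. Whitney, Ann. of Math. **81**, 496 (1965); E. M. Chirka, *Complex Analytic Sets* (Kluwer, 1989), §8.

[13] J. J. Duistermaat and G. J. Heckman, Invent. Math. **69**, 259 (1982).

[14] B. Shiffman and S. Zelditch, J. Amer. Math. Soc. **17**, 49 (2004).

[15] J. Ross and M. Singer, J. Geom. Anal. **27**, 1803 (2017).

[16] K. Johansson, Commun. Math. Phys. **209**, 437 (2000).

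[17] A. Borodin and S. Péché, J. Stat. Phys. **132**, 275 (2008).
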